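# Worst-Case Dimension and Precision of Integrator Abstractions for Hierarchical Control of Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise affine (PWA) systems can be controlled by planning with a simple abstraction and tracking the plan through an interface. However, the known error bound for PWA systems has terms that persist when the plan is slow and the disturbance is small. We determine how far this error floor can be lowered in the worst case. The systems considered have $k$ outputs and $s$ stabilizable modes, with $2\le s\le e^{c_0k}$ for a small universal $c_0$. Their equilibria inside the cells have outputs dense in the unit ball. The abstraction is a single integrator on a freely placed $m$-dimensional disc of radius $\rho\le1/2$ in that ball.

First, for $\rho=1/2$, the largest $m$ for which the floor can always be removed has order $(k-s)_++\ln(k/\ln s)$. For conewise linear systems it has order $k\min\{1,\ln(k/\ln s)/\ln s\}$. Then, for $s\ge k^4$ and $m\ge\ln s$, the optimal floor has order $\rho\sqrt{m/k}$ once $\rho^2m$ exceeds a constant multiple of the respective threshold. The lower bounds hold even for noncausal interfaces. Finally, a lower bound is proved for PWA abstractions with a continuous, noncompressing output map.

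## I. Introduction

PWA systems model plants that change their behavior from one region of the state space to another, such as robots that make and break contact. These models can have many outputs and very many modes, so it is attractive to plan with a smaller model.

Approximate simulation makes such plans safe to use. For linear systems, Girard and Pappas [2] and Kurtz, Wensing and Lin [3] construct interfaces that guarantee, from matched initial states,

$$|y_1-y_2|\le\gamma_1\|u_2\|_\infty+\gamma_2\|d\|_\infty. \tag{1}$$

Here $y_1$ and $y_2$ are the concrete and abstract outputs, $u_2$ is the abstract input and $d$ is the disturbance. Song, Kurtz, Welikala, Antsaklis and Lin [1] treat PWA systems, using a lower-dimensional abstraction that the designer selects. Their bound has a further term that grows with the abstract state, and a constant term for affine cells. They propose PWA abstractions for systems with many modes, and leave a better error bound as future work.

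Later work constructs interfaces from nonlinear invariance equations [4], from relaxed simulation relations [5], and by learning [6]. Topological obstructions to tracking are also known in kinematics [7]. To our knowledge, none of this work quantifies the loss of precision that the number of modes forces, whatever interface is used.

Motivated by this gap, we study systems with $k$ outputs and $2\le s\le e^{c_0k}$ stabilizable modes that can hold a dense set of set-points in the unit ball (Definition 1). Put $\Lambda=\ln(k/\ln s)$. Our contributions are as follows.

1. For single integrators on a disc of radius $1/2$, the largest dimension at which (1) can always be recovered for small $u_2,d$ has order $(k-s)_++\Lambda$. For conewise linear systems it has order $k\min\{1,\Lambda/\ln s\}$. The two classes are thus exponentially far apart when $s=k^4$.
2. For $s\ge k^4$, the optimal state-dependent error term has a dead zone in the radius $\rho$, whose width we find up to constants for dimensions $m\le k/50$. Beyond it the term has order $\rho\sqrt{m/k}$, provided $m\ge\ln s$.
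3. For $s\ge k^4$, a PWA abstraction with a continuous, noncompressing output map that can explore a ball of radius $\rho$ may need $\frac12\exp(c\rho^2m/\Lambda)$ modes to remove the floor.

The proofs concern discs in convex covers of a ball. Kadets' theorem [8] gives a full-dimensional disc of radius $1/s$ in one of $s$ covering sets; see [9] for an extension to other radii. We find much larger discs of lower dimension, as in Dvoretzky's theorem, for which the cube is the classical extremal body. Three ideas are borrowed: Milman's concentration argument [10], the entropy argument of Milman and Pajor [12], and the application of Gaussian correlation to a net, which appears in Klartag and Moshe [11].

Section II formulates the problem. Section III proves the results, Section IV gives examples, and Section V concludes.

## II. Background

### A. Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\mathbb B^k$ for the closed unit ball. Consider

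$$\Sigma:\quad \dot x_1=A_ix_1+B_iu_1+b_i+d,\qquad y_1=C_ix_1\in\mathbb R^k,\qquad x_1\in X_i. \tag{2}$$

There are at most $s$ cells $X_i$. They are closed polyhedra with nonempty, disjoint interiors, and they cover $\mathbb R^n$. On a common boundary, one of the adjacent modes is active. The state and input dimensions are arbitrary. In [1], the sum $b_i+d$ is a single term. The system is *conewise linear* if all cells are cones with apex $0$ and all $b_i=0$.

The set-points of mode $i$ form the closed convex set

$$Y_i=\operatorname{cl}\{C_ix:\ x\in\operatorname{int}X_i,\ A_ix+B_iu+b_i=0\text{ for some }u\}.$$

For a conewise linear system, each nonempty $Y_i$ is a cone.

**Definition 1.** $\Sigma$ is *admissible* if every $(A_i,B_i)$ is stabilizable and the sets $Y_i$ cover $\mathbb B^k$.

An *$(m,\rho)$-workspace* is a disc $D=y_0+\rho H\mathbb B^m\subseteq\mathbb B^k$ with $H^TH=I_m$. Its abstraction is

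$$\Sigma':\quad\dot x_2=u_2,\qquad y_2=y_0+Hx_2,\qquad |x_2|\le\rho. \tag{3}$$

The designer may choose $y_0$ and $H$ after seeing $\Sigma$. Throughout,

$$2\le s\le e^{c_0k},\qquad L=\ln s,\qquad\Lambda=\ln(k/L).$$

The positive constants $c_0,c,C$ are universal. We take $c_0$ small, so that $k$ and $\Lambda$ exceed any fixed constant needed below.

### B. Robust Approximate Simulation

We use the relation of [1] with explicit bounds on speed and disturbance.

**Definition 2.** A relation $\mathcal R\subseteq\rho\mathbb B^m\times\mathbb R^n$ has *precision $\delta$ at level $\nu>0$* if:

1. every abstract state is related to some concrete state, and related states have $|y_1-y_2|\le\delta$;
2. from every related pair, for every trajectory of (3) with $\|u_2\|_\infty\le\nu$ and every $\|d\|_\infty\le\nu$, some input $u_1$ keeps the pair in $\mathcal R$.

The *error floor* $\delta(\Sigma,D)$ is the infimum of the precisions attained at positive levels.

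A signal *tours* a set if each point of the set is a limit point of the signal as $t\to\infty$. At any positive speed, (3) can tour any subdisc of $D$ without leaving it. Our lower bounds use only one such tour and $d=0$. They therefore allow any initial state and any input, including one computed from the entire future plan.

### C. Gaussian Preliminaries

Let $g$ be a standard Gaussian vector, with law $\mu$. We use four known facts.

- **(G1)** Closed, origin-symmetric convex sets satisfy $\mu(S_1\cap S_2)\ge\mu(S_1)\mu(S_2)$ [13].
- **(G2)** Marginals of log-concave functions are log-concave [14].
- **(G3)** If $f$ is 1-Lipschitz, each event $\pm(f(g)-\mathbb Ef(g))\ge t$ has probability at most $e^{-t^2/2}$. The same bound holds for the event $\sigma_{\min}(\Gamma)\le\sqrt k-\sqrt m-t$, where $\Gamma$ is a standard Gaussian $k\times m$ matrix and $m\le k$ [15].
- **(G4)** Every subset of $\mathbb B^m$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^m$ points, by comparing volumes.

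Fix a $1/5$-net $\mathcal N_m$ of the unit sphere with at most $11^m$ points. Every unit vector has inner product at least $0.98$ with some point of the net. Hence $\operatorname{conv}\mathcal N_m\supseteq0.98\,\mathbb B^m$.

## III. Main Results

We first design an interface that uses only one mode, and select a workspace for it. We then construct systems on which changing modes cannot improve the order of the result. Finally, we turn to PWA abstractions.

### A. Linear Abstractions of a PWA System

**Interface.** Fix a workspace $D$, a mode $i$ with $Y_i\ne\emptyset$, and a number $\delta_0>\max_{y\in D}\operatorname{dist}(y,Y_i)$. By compactness, there are finitely many equilibrium pairs $(x,u)$, with $x\in\operatorname{int}X_i$, whose outputs come within $\delta_0$ of every point of $D$. Let $Z$ be their convex hull, and let $Y$ be the polytope of its outputs. If $D\subset\operatorname{int}Y_i$, we can instead arrange $D\subseteq Y$ and take $\delta_0=0$.

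Triangulate $Y$, lift the vertices to $Z$, and extend affinely on each simplex. Compose this map with the nearest-point projection onto $Y$. The result is a Lipschitz map $(P,Q):\mathbb R^k\to Z$ with $|C_iP(y)-y|\le\delta_0$ on $D$. Choose $K_i$ with $A_i+B_iK_i$ Hurwitz, and set

$$u_1=Q(y_2)+K_i\tilde x,\qquad\tilde x=x_1-P(y_2). \tag{4}$$

**Simulation Function.** Let $\mathcal V=\sqrt{\tilde x^TM\tilde x}$, where $M\succ0$ and $\lambda>0$ satisfy

$$M\succeq C_i^TC_i,\qquad(A_i+B_iK_i)^TM+M(A_i+B_iK_i)\preceq-2\lambda M.$$

**Lemma 1.** *If $\Sigma$ is admissible, then $\delta(\Sigma,D)\le\max_{y\in D}\operatorname{dist}(y,Y_i)$. If $D\subset\operatorname{int}Y_i$, then (4), started at $\tilde x=0$, achieves (1) for all sufficiently small $u_2$ and $d$. The gains and the smallness bound depend on $\Sigma$ and $D$.*

*Proof.* While $x_1\in\operatorname{int}X_i$,

$$\dot{\tilde x}=(A_i+B_iK_i)\tilde x+d-\tfrac{d}{dt}P(y_2).$$

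Since $P$ is Lipschitz, there are $\gamma_1,\gamma_2$ with $\dot{\mathcal V}\le-\lambda(\mathcal V-\gamma_1|u_2|-\gamma_2|d|)$ almost everywhere. The range of $P$ is a compact subset of $\operatorname{int}X_i$. For small $\nu$, the set $\{\mathcal V\le(\gamma_1+\gamma_2)\nu\}$ therefore has $x_1\in\operatorname{int}X_i$ and is invariant. Both claims follow from $|y_1-y_2|\le\delta_0+\mathcal V$. ∎

**Workspace.** It remains to find a large disc in, or close to, one of the $Y_i$.

**Lemma 2.** *Let $\mathcal K\subseteq\mathbb R^k$ be closed and convex, with $\mu(\mathcal K)\ge e^{-\theta}$ and $1/2\le\theta\le5c_0k$. For $1\le m\le k/50$, put*

$$m_0=\lfloor\tfrac15\ln(k/\theta)\rfloor,\qquad J=\lceil m/m_0\rceil.$$

*Then $\mathcal K$ contains an $m$-dimensional disc of radius $0.65\sqrt{k/J}$ whose center has norm at most $\sqrt{2\theta}$.*

*Proof.* We first symmetrize. Put $\beta=\mu(\mathcal K)$ and $\bar g=\mathbb E[g\mid g\in\mathcal K]$. By Jensen's inequality,

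$$e^{|\bar g|^2}\le\mathbb E[e^{\langle\bar g,g\rangle}\mid g\in\mathcal K]\le e^{|\bar g|^2/2}/\beta,$$

so $|\bar g|\le\sqrt{2\theta}$.

Let $g'$ be an independent copy of $g$. The vectors $g_\pm=(g\pm g')/2$ are independent. The function

$$\psi(x)=\mathbb P(x+g_-\in\mathcal K,\ x-g_-\in\mathcal K)$$

is log-concave by (G2), and $\mathbb E\psi(g_+)=\beta^2$. Conditionally on $g,g'\in\mathcal K$, the vector $g_+$ has mean $\bar g$ and density $\psi/\beta^2$ relative to its original law. Jensen's inequality, applied to $\ln\psi$ and then to $t\ln t$, gives

$$\ln\psi(\bar g)\ge\beta^{-2}\,\mathbb E[\psi(g_+)\ln\psi(g_+)]\ge\ln\beta^2.$$

Thus the symmetric convex set $S=\sqrt2\,[(\mathcal K-\bar g)\cap(\bar g-\mathcal K)]$ has $\mu(S)\ge e^{-2\theta}$.

Next, let $E$ be any subspace of dimension at least $0.98k$. By (G2), the Gaussian measures of the sections of $S$ parallel to $E$ form an even log-concave function on $E^\perp$. Its average is $\mu(S)$ and its maximum is at $0$. Hence $S\cap E$ has Gaussian measure at least $e^{-2\theta}$ in $E$.

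Let $\Gamma:\mathbb R^{m_0}\to E$ be standard Gaussian. Applying (G1) in the space of matrices, and using $11^{m_0}\le\sqrt{k/\theta}$, we get

$$\mathbb P(\Gamma\mathcal N_{m_0}\subseteq S)\ge\exp(-2\theta\,11^{m_0})\ge\exp(-2\sqrt{k\theta})>e^{-k/5000}.$$

By (G3) with $t=0.02\sqrt k$, the event $\sigma_{\min}(\Gamma)<0.95\sqrt k$ has probability at most $e^{-k/5000}$. So some $\Gamma$ maps the net into $S$ and has $\sigma_{\min}(\Gamma)\ge0.95\sqrt k$. By convexity, $S\cap E$ contains a centered $m_0$-dimensional disc of radius $0.93\sqrt k$.

Repeat this $J$ times, taking $E$ orthogonal to the discs already found. This is allowed because $(J-1)m_0<k/50$. By Cauchy–Schwarz, the convex hull of these orthogonal discs contains a disc of dimension $Jm_0\ge m$ and radius $0.93\sqrt{k/J}$. Finally, $\bar g+S/\sqrt2\subseteq\mathcal K$. ∎

**Lemma 3.** *Let closed convex sets $Y_1,\dots,Y_s$ cover $\mathbb B^k$. Let $1\le m\le k$ and $0<\rho\le1/2$.*

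1. *If $m\le k/50$ and $\rho^2m\le\Lambda/200$, some $\operatorname{int}Y_i$ contains an $(m,\rho)$-workspace.*
2. *If the $Y_i$ are cones, the same holds when $m\le k/50$ and $\rho^2m\le k\Lambda/(200L)$.*
3. *Some $(m,\rho)$-workspace lies within distance $10\rho\sqrt{(m+L)/k}$ of one $Y_i$.*

*Proof.* 1) Markov's inequality gives $\mathbb P(|g|^2\le1.1k)\ge1/11$. Hence some set $\mathcal K=\sqrt{1.1k}\,(Y_i\cap\mathbb B^k)$ has measure at least $1/(11s)\ge e^{-5L}$. Lemma 2, with $m_0\ge\Lambda/6$, gives an $m$-dimensional disc of radius $0.6/\sqrt J$ in $Y_i\cap\mathbb B^k$. This radius exceeds $\rho$, because

$$\rho^2J\le\tfrac14+6\rho^2m/\Lambda<0.36.$$

Shrink the disc toward an interior point of $Y_i\cap\mathbb B^k$.

2) The cones cover $\mathbb R^k$, so one has measure at least $e^{-L}$. By Lemma 2 it contains a disc of radius $R=0.65\sqrt{k/J}$ whose center has norm at most $\sqrt{2L}$. Scaling by $1/(R+\sqrt{2L})$ puts the disc in $\mathbb B^k$. Its radius then exceeds $\rho$, because

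$$\frac{2L\rho^2}{R^2}\le\frac{5L}{k}\Big(\frac14+\frac{6\rho^2m}{\Lambda}\Big)<\frac14.$$

Shrink as before.

3) If $m>k/100$, take any centered disc and a set $Y_i$ containing $0$. Otherwise take $\mathcal K$ from part 1 and let $f=\operatorname{dist}(\cdot,\mathcal K)$. Since $\mathbb P(f(g)=0)\ge e^{-5L}$, (G3) gives $\mathbb Ef(g)\le\sqrt{10L}$. Except with probability $11^me^{-9m/2}+e^{-k/200}<1$, a Gaussian $k\times m$ matrix satisfies

$$f\le\sqrt{10L}+3\sqrt m\ \text{ on }\Gamma\mathcal N_m,\qquad\sigma_{\min}(\Gamma)\ge0.8\sqrt k.$$

By convexity of $f$ and rescaling, a centered $m$-dimensional disc of radius $1/2$ lies within $5\sqrt{(m+L)/k}$ of $Y_i\cap\mathbb B^k$. Apply a homothety of ratio $2\rho$ about a point of that set. ∎

**Worst-Case Systems.** The lower bounds start from a cover by small rotated cubes, obtained by a standard random covering argument.

**Lemma 4.** *In each of the following cases there are orthogonal matrices $U_1,\dots,U_N$ such that $\min_j|U_j\xi|_\infty\le a$ for all $\xi\in\mathbb B^q$:*

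1. *$s\ge k^4$, $q=k-2$, $N=\lfloor s/(64k^2)\rfloor$ and $a=6\sqrt{\Lambda/k}$;*
2. *$N=q\ge1$ and $a=10\sqrt{\ln(q+1)/q}$.*

*Proof.* Case 2 is trivial for $q<12$, since then $a\ge1$. For $q\ge12$ and $0<\varepsilon\le1/2$, put $\tau=\sqrt{2\ln(1/\varepsilon)}$ and $a'=4\tau/\sqrt q$.

For a uniformly random orthogonal $U$, the vector $U\xi$ has the law of $|\xi|g/|g|$. The standard bounds $\mathbb P(|g_1|>\tau)\le\varepsilon$ and $\mathbb P(|g|^2<q/4)\le e^{-q/4}$ give

$$\mathbb P(|U\xi|_\infty\le a'/2)\ge\beta:=(1-\varepsilon)^q-e^{-q/4}.$$

By (G4), $\mathbb B^q$ has an $(a'/2)$-net with at most $q^q$ points. So $N$ independent matrices give a cover by cubes of half-side $a'$ with positive probability if $q^q(1-\beta)^N<1$.

In case 1, take $\varepsilon=L/(20q)$. Then $\beta\ge s^{-1/10}/2$ and $\beta N\ge k^{1.6}/256>q\ln q$. In case 2, take $\varepsilon=q^{-3}$. Then $1-\beta\le q^{-2}+e^{-q/4}<1/q$. In both cases $a'\le a$. ∎

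Let $s\ge k^4$ and $q=k-2$. We define two systems, each with actuated states $(\xi,z,z')\in\mathbb R^q\times\mathbb R\times\mathbb R$ and dynamics $(\dot\xi,\dot z,\dot z')=u_1$.

*The affine system $\Sigma_{\rm aff}$* has one more state, with $\dot w=1-w$. Put $v=(\xi,w)$ and, using Lemma 4(1),

$$\varphi_j(v)=\max\{0,\ |U_j\xi|_\infty-aw\},\qquad j=1,\dots,N.$$

*The conewise linear system $\Sigma_{\rm con}$* has $v=\xi$. Put $\ell=\lfloor L/(4\Lambda)\rfloor$, so that $\ell\ge\max\{1,L/(8\Lambda)\}$. Split the coordinates of $\xi$ into nonempty blocks $I_1,\dots,I_\ell$ of size at most $2k/\ell$. Let $j=1,\dots,N$ enumerate the choices of one index $l_\alpha\in I_\alpha$ and one sign $\sigma_\alpha$ for each block. Put

$$\varphi_j(v)=\max_\alpha\max_{l\in I_\alpha}\big(|\xi_l|-\sigma_\alpha\xi_{l_\alpha}\big).$$

Here $\ln N\le\ell\ln(4k/\ell)\le\frac{L}{4\Lambda}(\Lambda+\ln(32\Lambda))\le L/3$, so again $N\le s/(64k^2)$.

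In both systems, each $\varphi_j$ is a nonnegative maximum of at most $2k$ linear forms. Some $\varphi_j$ vanishes at each $\xi\in\mathbb B^q$, with $w=1$ in the affine case.

Let $\tau_j=|z-4j|v|_\infty|$ and define slabs $\mathcal S_j=\{(v,z):\tau_j\le2|v|_\infty\}$. Extend $\mathcal S_1$ to all smaller $z$ and $\mathcal S_N$ to all larger $z$. Set

$$h(v,z)=\min\{\varphi_j(v)+\tau_j,\ |v|_\infty+\tau_j/2\}\quad\text{on }\mathcal S_j. \tag{5}$$

Where two slabs meet, both formulas give $h=2|v|_\infty$. Thus $h$ is continuous and nonnegative. It has one valley for each $j$, and the valleys are separated by ridges.

Let $W$ map the vectors $(0,-1),(1,-1),(1,0),(1,1),(0,1)$ to $e_1,e_2,-e_1,-e_2,e_1$, respectively, and be linear on the four sectors between them. It maps the closed right half-plane onto $\mathbb R^2$, and $p\le\sqrt2\,|W(p,z')|$. The output of both systems is

$$y_1=\big(\xi,\ W(12k\,h(v,z),\,z')\big). \tag{6}$$

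**Lemma 5.** *Both systems are admissible and have at most $s$ modes. If a trajectory satisfies $|y_1|\le2$ and $|v|_\infty\ge1/(4k)$ for all $t\ge t_0$, then one index $j$ satisfies $\varphi_j(v(t))\le1/(4k)$ for all $t\ge t_0$.*

*Proof.* Choose successively the active linear form of $|v|_\infty$, the slab, the sign inside $\tau_j$, the active form of $\varphi_j$, the active term of (5), and the sector of $W$. Given the earlier choices, each choice imposes homogeneous linear inequalities. After discarding sets with empty interior, we obtain a partition into at most

$$2k\cdot N\cdot2\cdot2k\cdot2\cdot4\le s$$

polyhedral cones, and (6) is linear on each.

The dynamics are stabilizable. Every state is an equilibrium for $u_1=0$, provided $w=1$ in the affine case. Given $\xi\in\mathbb B^q$, choose $j$ with $\varphi_j(v)=0$. Then $h(v,\cdot)$ vanishes at $4j|v|_\infty$ and is unbounded, so it takes every nonnegative value. Hence every point of $\mathbb B^k$ is an equilibrium output. The cells are cones, so their interiors are dense in the equilibrium set. Continuity of (6) now gives admissibility.

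Finally, $|y_1|\le2$ implies $h<1/(4k)\le|v|_\infty$. The trajectory therefore never meets the intersection of two slabs, and by continuity it stays in one slab. There the first term of (5) is the active one, so $\varphi_j\le h$. ∎

**Theorem 1.** *Let $k^4\le s\le e^{c_0k}$, $1\le m\le k$ and $0<\rho\le1/2$. Consider either all admissible systems with $k$ outputs and at most $s$ modes, with $m_*=\Lambda$, or the conewise linear ones, with $m_*=k\Lambda/L$.*

*(a) If $m\le k/50$ and $\rho^2m\le m_*/200$, every system in the class has an $(m,\rho)$-workspace with zero floor, on which (1) holds for small $u_2,d$.*

*(b) Every system in the class has an $(m,\rho)$-workspace with*

$$\delta(\Sigma,D)\le10\rho\sqrt{(m+L)/k}.$$

*(c) If $\rho^2m\ge Cm_*$, then for $\Sigma=\Sigma_{\rm aff}$ or $\Sigma_{\rm con}$, respectively, every $(m,\rho)$-workspace has*

$$\delta(\Sigma,D)\ge c\rho\sqrt{m/k}.$$

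*Proof.* Parts (a) and (b) follow from Lemmas 1 and 3. For (c), let $\Pi$ be the projection onto the first $q$ outputs.

*The affine case.* Let $m\ge2$. Suppose that $y_2$ stays in $\mathbb B^k$ and tours $D$, and that $|y_1-y_2|\le\delta\le1$ at all times. Since $w\to1$, Lemma 5 applies for large $t$. It gives an index $j$ such that eventually

$$|U_j\xi|_\infty\le aw+1/(4k)\le2a.$$

Consequently $|U_j\Pi y|_\infty\le2a+\delta$ for all $y\in D$. Comparing opposite points of $D$ shows that every row of $U_j\Pi H$ has norm at most $(2a+\delta)/\rho$. The squared row norms sum to $\|\Pi H\|_F^2\ge m-2$. Therefore

$$\delta\ge\rho\sqrt{(m-2)/k}-12\sqrt{\Lambda/k}. \tag{7}$$

This inequality is trivial for $\delta>1$, and it implies (c).

*The conewise linear case.* The hypothesis implies $\rho\ge k^{-1/2}$ and $m\ge6$. We may assume that the precision satisfies $\delta\le\rho/4$.

The directions of $D$ whose last two coordinates vanish form a space of dimension at least $m-2$. Choose a unit vector $e$ in it with $\langle e,y_0\rangle\ge0$. Let $D'\subset D$ have center $y_0+\rho e/2$ and radius $\rho/2$, and be spanned by $m-3$ such directions orthogonal to $e$. Then $|\Pi y|\ge\rho/2$ on $D'$.

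Let $y_2$ tour $D'$ without leaving it. Then $|\xi|\ge\rho/4$, so $|\xi|_\infty\ge1/(4k)$. Each $\varphi_j$ is 2-Lipschitz, so Lemma 5 gives an index $j$ with

$$\varphi_j\le\varepsilon:=2\delta+1/(4k)\quad\text{on }\Pi D'.$$

Write $\Pi D'=\xi^0+\frac\rho2H'\mathbb B^{m-3}$, where $|\xi^0|\le1$ and $H'$ has orthonormal columns. Let $\omega_l^T$ be row $l$ of $H'$. If $\omega_l\ne0$, evaluate the inequality $|\xi_l|-\sigma_\alpha\xi_{l_\alpha}\le\varepsilon$ at the two points $\xi^0\pm\frac\rho2H'\omega_l/|\omega_l|$ and average. This gives

$$\tfrac\rho2|\omega_l|\le|\xi^0_{l_\alpha}|+\varepsilon\qquad(l\in I_\alpha),$$

which also holds if $\omega_l=0$. Taking the Euclidean norm over $l$ yields

$$\tfrac\rho2\sqrt{m-3}\le\sqrt{2k/\ell}+\varepsilon\sqrt k\le5\sqrt{m_*}+2\delta\sqrt k.$$

This proves (c). ∎

**Remark 1.** For every centered workspace, both systems satisfy the matrix equations and inequalities of [1, Theorem 1], with constant continuity matrices. Indeed, each $C_i$ is invertible on the actuated states, so we can solve $C_iP_i=H$, $A_iP_i=0$ and $B_iR_i=P_i$. A common feedback makes every closed-loop matrix $-I$. For $\Sigma_{\rm con}$ with $d=0$, the explicit bound in the proof of that theorem then tends to zero with the $x_2$-block of its Lyapunov matrix. Part (c), whenever it applies, rules this out. The reason is that $x_1-P_ix_2$ jumps at a change of mode, and that proof does not account for the jump.

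**Remark 2.** If the concrete state must stay bounded, the affine lower bound also holds with a continuous vector field and mode-independent $B$ and $C$. Take $h$ from $\Sigma_{\rm aff}$ and consider

$$y_1=(\xi,\eta)\in\mathbb R^q\times\mathbb R^2,\qquad\dot y_1=u_1,\qquad\dot z=12k\,h((\xi,2),z)-1-\eta_1.$$

Each mode is controllable, and admissibility follows as in Lemma 5. While $|y_1|\le2$, the slab boundaries are fixed and $\dot z>0$ on them. The slab index $j$ is therefore eventually constant. Let the plan rest at each point of a countable dense subset of $D$ for arbitrarily long times. If $z$ is bounded, each sufficiently long rest contains an instant with $\dot z\le1$. At that instant $\varphi_j\le h\le1/(3k)$, so $|U_j\xi|_\infty\le3a$. This gives (7) with $18$ in place of $12$.

We next remove the restriction $s\ge k^4$ from the threshold for zero floor.

**Theorem 2.** *Let $2\le s\le e^{c_0k}$. Let $m_{\rm aff}$ be the largest $m$ such that every admissible system with $k$ outputs and at most $s$ modes has an $(m,1/2)$-workspace with zero floor. Define $m_{\rm con}$ in the same way for conewise linear systems. Then*

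$$\max\{k-s+1,\ c\Lambda\}\le m_{\rm aff}\le(k-s)_++C\Lambda,$$

$$ck\min\{1,\Lambda/L\}\le m_{\rm con}\le Ck\min\{1,\Lambda/L\}.$$

*The lower estimates are attained with the bound (1), for small $u_2,d$.*

*Proof.* Lemmas 1 and 3 give all the lower estimates except $k-s+1$. For that one, let $s\le k$. The full-dimensional sets $Y_i$ already cover $\mathbb B^k$, so one of them has an interior point $y_0$ with $|y_0|<1/2$.

Separate $X_i$ from each other cell by a hyperplane. Since the cells cover $\mathbb R^n$, the resulting half-spaces, at most $s-1$ in number, intersect exactly in $X_i$. The output map sends $\{(x,u):A_ix+B_iu=0\}$ onto $\mathbb R^k$. The subspace on which all the hyperplane normals vanish therefore has an image of dimension at least $k-s+1$. Translations by this image preserve $Y_i$. Hence $\operatorname{int}Y_i$ contains the required disc centered at $y_0$, and Lemma 1 applies.

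For $s\ge k^4$, the upper estimates follow from Theorem 1(c). For $s<k^4$ we have $\Lambda\ge\frac12\ln k$, so the conewise estimate follows from $m\le k$. It remains to bound $m_{\rm aff}$ in this range.

Put $q=\min\{s,k\}-1$. Partition $\mathbb R^q$ into $q+1$ simplicial cones, indexed by $i=0,\dots,q$. Let the invertible matrix $T_i$ map cone $i$ onto the nonnegative orthant. Take $a,U_1,\dots,U_q$ from Lemma 4(2), and let $U_0=I$. For $\xi$ in cone $i$ and $\eta\in\mathbb R^{k-q}$, set

$$(\dot\xi,\dot\eta)=u_1,\qquad\dot w=1-w,\qquad y_1=\big(U_i^T(T_i\xi-aw\mathbf 1),\ \eta+5iw\mathbf 1\big).$$

With $\Pi$ again the projection onto the first $q$ outputs, $Y_i=\{y:U_i\Pi y\ge-a\mathbf 1\}$. The system is thus admissible.

Suppose it follows a tour of an $(m,1/2)$-workspace with error at most $\delta\le1$. For large $t$ we have $|\eta_1/w+5i|<5/2$, so continuity forces $i$ to be eventually constant. Hence $U_i\Pi y\ge-(a+\delta)\mathbf 1$ on the workspace. Row $l$ of $U_i\Pi H$ therefore has norm at most $2[(U_i\Pi y_0)_l+a+\delta]$. Summing squares gives

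$$m-(k-q)\le4\big(1+(a+\delta)\sqrt q\big)^2.$$

If the floor is zero, let $\delta\to0$ to obtain $m\le(k-s)_++C\ln k$. ∎

### B. PWA Abstractions of a PWA System

We now allow the abstraction to switch, as proposed in [1]. Consider

$$\Sigma'':\quad\dot x_2=F_jx_2+G_ju_2,\qquad y_2=y_0+H_jx_2,$$

on $r$ polyhedral cells covering $\mathbb R^m$. Its output map is *noncompressing* if $|H_jx|\ge|x|$ for all $j$ and $x$. This replaces the normalization $H^TH=I$, and ensures that all $m$ abstract directions are visible in the output.

**Theorem 3.** *Let $k^4\le s\le e^{c_0k}$ and $0<\rho\le1/2$. Suppose that the output map of $\Sigma''$ is continuous and noncompressing, and maps $\rho\mathbb B^m$ into $\mathbb B^k$. Suppose that some abstract trajectory stays in $\rho\mathbb B^m$ and tours it. If $\Sigma_{\rm aff}$ with $d=0$ follows this trajectory with error at most $\delta$, then*

$$\delta\ge c\rho\sqrt{\frac{m}{k\ln(2r)}}-12\sqrt{\frac\Lambda k}.$$

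*In particular, arbitrarily small errors require $\ln(2r)\ge c'\rho^2m/\Lambda$ for a universal $c'>0$.*

*Proof.* If $\ln(2r)>c_0m$, the right side is negative for small $c$. Assume therefore that $\ln(2r)\le c_0m$.

Write the output as $y_0+\phi(x_2)$. For fixed $x$, the map $t\mapsto\phi(tx)/t$ is continuous on $(0,\infty)$ and takes finitely many values, so it is constant. Hence $\phi(x)=H_jx$ on the closed cone generated by cell $j$. These cones cover $\mathbb R^m$.

List each cone twice and apply Lemma 3(2) in $\mathbb R^m$ with radius $1/2$. After scaling by $\rho$, one cone contains a disc in $\rho\mathbb B^m$ of radius $\rho/2$ and dimension

$$m'=\lfloor m/(100\ln(2r))\rfloor.$$

The output image of this disc contains an $(m',\rho/2)$-workspace, which $y_2$ tours. The proof of (7) did not use the abstract dynamics, so (7) applies to this workspace. Finally, $m'-2\ge m/(200\ln(2r))$ because $c_0$ is small. ∎

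## IV. Examples

We evaluate the results for large $k$ and $\rho=1/2$.

### A. Case 1: Linear Abstraction

Theorem 2 gives the following orders for the largest dimension at which zero floor is guaranteed.

| Number of modes | PWA | Conewise linear |
|---|---|---|
| $\lfloor k/2\rfloor$ | $k$ | $k$ |
| from $k$ to $k^4$ | $\ln k$ | $k$ |
| $\lfloor e^{\sqrt k}\rfloor$ | $\ln k$ | $\sqrt k\,\ln k$ |

Take $s=k^4$. The system $\Sigma_{\rm aff}$ has a continuous output and can hold every set-point in the ball. Each of its modes, extended to the whole state space, can follow a $k$-dimensional integrator exactly. Nevertheless, the system has zero floor in only $O(\ln k)$ dimensions.

If a floor $\delta$ with $C\sqrt{\ln k/k}\le\delta\le1$ is tolerated, Theorem 1(b) and (c) show that the guaranteed dimension has order $\delta^2k$. A fixed tolerance thus raises the dimension from logarithmic to linear in $k$.

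### B. Case 2: PWA Abstraction

Keep $s=k^4$ and require $r\le s$, as in [1]. Under the assumptions of Theorem 3, arbitrarily small errors for $\Sigma_{\rm aff}$ force $m=O(\ln^2k)$. Reaching $m=\lfloor\sqrt k\rfloor$ would take $\exp(\Omega(\sqrt k/\ln k))$ abstract modes, far more than the concrete system has.

## V. Conclusion

For admissible PWA systems with $s\le e^{c_0k}$ modes, we determined up to universal constants the dimension at which an integrator abstraction can always recover the linear error bound for slow plans and small disturbances. Beyond this threshold we found the order of the optimal floor when $s\ge k^4$ and $m\ge\ln s$. In the worst case, an interface that never changes mode attains these orders. We also bounded the benefit of PWA abstractions with continuous, noncompressing outputs.

The constants were not optimized, so the results describe systems with many outputs. Three questions remain open:

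- Parts (b) and (c) of Theorem 1 need not match when $m\ll\ln s$.
- For $s<k^4$, our worst-case system has a discontinuous output, and the threshold for continuous outputs may be larger.
- We have not shown that Theorem 3 is sharp.
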